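# DISTRIBUTIVITY OF $\mathcal{EL}$ WITH GENERAL TBOXES, AND THE EXACT COMPLEXITY OF RANK AND DISTANCE WITHOUT A TBOX

Claude

*Autonomous unpublished manuscript*

# ABSTRACT

Kriegel proved that the $\mathcal{EL}$ concept descriptions, ordered by subsumption without a TBox, form a distributive, graded, metric lattice. We characterize the general TBoxes, cyclic or not, for which distributivity persists. For the cycle-restricted ones among them, his whole theorem persists. Recognizing distributivity is polynomial-time Turing equivalent to dualization in distributive lattices. It is therefore possible in quasi-polynomial time, but not in polynomial time unless the Exponential Time Hypothesis fails.

For the empty TBox, we also settle the complexity of the rank and distance functions. Comparing their values with a unary number is in $\mathbf{P}$. For binary numbers, the inequality problems are $\mathbf{PP}$-complete and the equality problem is $\mathbf{C_=P}$-complete, provided the signature has a role name and at least one further symbol. The previous upper bounds for the rank were $\mathbf{2EXP}$ and $\mathbf{3EXP}$, respectively.

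# 1. INTRODUCTION

*Description Logics* represent terminological knowledge by concept descriptions and by inclusions between them, collected in a TBox. In the logic $\mathcal{EL}$, subsumption is decidable in polynomial time (Baader, Brandt, and Lutz, 2005). Procedures for learning or repairing ontologies move through the subsumption order in small steps, and so depend on its structure.

Kriegel (2019, 2021) showed that for the empty TBox this order is a distributive, modular, graded, and metric lattice, and that its rank function has non-elementary growth. His theorem does not cover general TBoxes. Moreover, his procedures for comparing a rank with a number take doubly exponential time for unary numbers and triply exponential time for binary numbers. The exact complexities are left open in (Kriegel, 2019, Sections 4.5.2 and 5), and we know of no later improvement. Work on frontiers, such as (Funk, Jung, and Lutz, 2022), constructs single generalization steps, whereas we need to control long sequences of them.

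In this document we strengthen Kriegel's theorem in two ways.

1. **General TBoxes.** The subsumption semilattice of a TBox is distributive if, and only if, every non-prime atom is equivalent to a conjunction of prime atoms occurring in the TBox (Theorema 3.2.1). The distance of two concept descriptions then counts the primes subsuming exactly one of them, and it is finite if the TBox is cycle-restricted. Although the criterion ranges over infinitely many atoms, deciding it is polynomial-time Turing equivalent to dualization in distributive lattices (Theorema 3.4.5).
2. **Rank and distance for the empty TBox.** Both functions are computable in time polynomial in the input size and their value. With binary thresholds, the decision problems are complete for $\mathbf{PP}$ or $\mathbf{C_=P}$ over every signature with a role name and a further symbol, and are in $\mathbf{P}$ over all other signatures (Theoremata 4.3.1 and 4.4.2).

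The representation by sets of primes is Birkhoff's (1940). Kriegel (2019, Lemma 4.5.1.1) already used iterated ideal lattices for a particular family of concept descriptions. Without role names, TBoxes are implicational bases, for which the connection between distributivity and one-element premises is classical; see (Wild, 2017). The parity construction in Section 4.4 follows an idea of Bannach, Demaine, Gomez, and Hecher (2025).

# 2. THE DESCRIPTION LOGIC $\mathcal{EL}$ AND SOME TOOLS

## 2.1. SYNTAX AND SEMANTICS

A signature $\Sigma$ consists of concept names and role names. The set $\mathcal{EL}(\Sigma)$ of *concept descriptions*, or *concepts* for short, is given by
$$C ::= \top \mid A \mid C\sqcap C \mid \exists r.C,$$
with the usual semantics. *Atoms* are concept names and existential restrictions $\exists r.F$, and $F$ is the *filler* of $\exists r.F$. We write $\mathsf{Conj}(C)$ for the set of atomic top-level conjuncts of $C$, $\|C\|$ for the size of its syntax tree, and $\mathsf{rd}(C)$ for its role depth. The empty conjunction is $\top$. Since $|C|$ will denote a rank, the cardinality of a set $M$ is written $\#M$.

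A *TBox* $\mathcal T$ is a finite set of inclusions $L\sqsubseteq R$, where $L$ is called the *premise*. The set of atoms occurring as subconcepts in $\mathcal T$ is $\mathsf{Atoms}(\mathcal T)$. Subsumption and equivalence in all models of $\mathcal T$ are denoted by $\sqsubseteq_{\mathcal T}$ and $\equiv_{\mathcal T}$. The quotient $\mathcal{EL}(\Sigma)/\mathcal T$ by equivalence is a meet-semilattice with greatest element $\top$. Two concepts are *neighbors* if one strictly subsumes the other and no concept lies strictly between them.

A TBox is *cycle-restricted* if $C\sqsubseteq_{\mathcal T}\exists w.C$ holds for no concept $C$ and non-empty role word $w$ (Baader, Borgwardt, and Morawska, 2012).

## 2.2. CANONICAL MODELS AND REDUCED FORMS

Put
$$\mathsf{Succ}_{\mathcal T}(C,r):=\{F\mid \exists r.F\in\mathsf{Conj}(C)\}\cup\{F\mid \exists r.F\in\mathsf{Atoms}(\mathcal T),\ C\sqsubseteq_{\mathcal T}\exists r.F\}.$$
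We use the following known facts. The first two come from (Lutz and Wolter, 2010, Definition 11, Lemmas 12 and 13).

**(F1)** For each $C$ there is a *canonical model* of $\mathcal T$ with a *root* that satisfies exactly the concepts $E$ with $C\sqsubseteq_{\mathcal T}E$.

**(F2)** $C\sqsubseteq_{\mathcal T}\exists r.E$ if, and only if, $F\sqsubseteq_{\mathcal T}E$ for some $F\in\mathsf{Succ}_{\mathcal T}(C,r)$.

**(F3)** $C\sqsubseteq_\emptyset D$ if, and only if, every member of $\mathsf{Conj}(D)$ subsumes a member of $\mathsf{Conj}(C)$. A concept name is comparable with no other atom, and $\exists r.E\sqsubseteq_\emptyset\exists s.F$ if, and only if, $r=s$ and $E\sqsubseteq_\emptyset F$. Deleting redundant conjuncts at all depths yields the *reduced form*, which is unique in its $\equiv_\emptyset$-class up to associativity and commutativity (Küsters, 2001).

**(F4)** If $\mathcal T$ is cycle-restricted, then for each $C$ there is a concept $C^{\mathcal T}$ such that, for all $E$, we have $C\sqsubseteq_{\mathcal T}E$ exactly when $C^{\mathcal T}\sqsubseteq_\emptyset E$ (Kriegel, 2020).

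By (F3) and induction on role depth, a concept has finitely many $\emptyset$-subsumers modulo equivalence. By (F4), this extends to cycle-restricted $\mathcal T$. For such $\mathcal T$, the quotient is thus a lattice, in which $C\vee D$ is the conjunction of all common subsumers.

## 2.3. ORDERED SETS

*Ideals* and *filters* of a poset are its downward and upward closed subsets, possibly empty. Write $\mathsf{Ideals}(P)$ for the ideals of $P$, ordered by inclusion. The *height* and *width* of a finite poset are the largest cardinalities of a chain and an antichain. Their product is at least the cardinality of the poset.

Taking downward closures shows that $P$ order-embeds into $\mathsf{Ideals}(P)$, and that an embedding of $Q$ into $P$ induces one of $\mathsf{Ideals}(Q)$ into $\mathsf{Ideals}(P)$. In particular, if $P$ has width $w$, then $\mathsf{Ideals}(P)$ has at least $2^w$ elements and width at least $\binom{w}{\lfloor w/2\rfloor}$.

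## 2.4. DUALIZATION AND COUNTING CLASSES

*Dualization in distributive lattices* is the following problem $\mathsf{Dual}$.

**Instance:** A finite poset $Q$ and families $\mathfrak A,\mathfrak B$ of filters of $Q$, with $a\not\subseteq b$ for all $a\in\mathfrak A$ and $b\in\mathfrak B$.

**Question:** Does every filter of $Q$ contain a member of $\mathfrak A$ or lie within a member of $\mathfrak B$?

Elbassioni (2022) solves instances of size $N$ in time $N^{O(\log N/\log\log N)}$. Under the Exponential Time Hypothesis (ETH), no algorithm runs in time $N^{o(\sqrt{\log N/\log\log N})}$, even if $Q$ is an antichain (Kobayashi, Kurita, and Wasa, 2026).

If $g\in\#\mathbf P$ and $h$ is computable in polynomial time, then deciding $g\ge h$ or $g\le h$ is in $\mathbf{PP}$, and deciding $g=h$ is in $\mathbf{C_=P}$. These comparisons are complete for the respective classes, under polynomial-time many-one reductions, when the number $\#\varphi$ of models of a CNF formula $\varphi$ is compared with a binary number (Simon, 1975; Wagner, 1986).

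# 3. DISTRIBUTIVITY WITH RESPECT TO GENERAL TBOXES

Fix an arbitrary TBox $\mathcal T$ over $\Sigma$. In this section, $\sqsubseteq$ and $\equiv$ refer to $\mathcal T$. Since suprema need not exist, we use the standard notion of distributivity for semilattices. On lattices it agrees with the usual one (Grätzer, 2002).

**Definitio 3.1.** We call $\mathcal T$ *distributive* if, whenever $C\sqcap D\sqsubseteq E$, there are $C'\sqsupseteq C$ and $D'\sqsupseteq D$ with $E\equiv C'\sqcap D'$. A concept $P$ is *prime* if, for every $k\ge0$, the subsumption $C_1\sqcap\dots\sqcap C_k\sqsubseteq P$ implies $C_i\sqsubseteq P$ for some $i$. △

Thus $\top$ is not prime, and every prime is equivalent to one of its atomic conjuncts.

## 3.1. PRIME CONCEPT DESCRIPTIONS

We use a standard construction. To *glue* a family of canonical models, take their disjoint union and add an element $\delta$ that has all concept names and all successors of their roots. An atom holds at $\delta$ exactly when it holds at one of the roots. The old elements are unaffected, so the result is a model of $\mathcal T$ as soon as the inclusions hold at $\delta$.

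**Lemma 3.1.1.** *Let $X$ be an atom.*

1. *$X$ is prime if, and only if, every premise $L$ of $\mathcal T$ with $L\sqsubseteq X$ has a conjunct $Y\in\mathsf{Conj}(L)$ with $Y\sqsubseteq X$.*
2. *If $C\sqcap D\sqsubseteq X$, then $C\sqsubseteq X$, $D\sqsubseteq X$, or $G\sqsubseteq X$, where $G:=\bigsqcap\{Y\in\mathsf{Atoms}(\mathcal T)\mid C\sqsubseteq Y\text{ or }D\sqsubseteq Y\}$.*
3. *If $X\in\mathsf{Atoms}(\mathcal T)$ and $\exists r.E\sqsubseteq X$, then $H\sqsubseteq X$, where $H:=\bigsqcap\{\exists r.F\in\mathsf{Atoms}(\mathcal T)\mid E\sqsubseteq F\}$.*

*Approbatio.* 1. The condition is clearly necessary. Assume that it holds, and glue the canonical models of all atoms $Y\not\sqsubseteq X$. An atom $Z$ holds at $\delta$ exactly when $Z\not\sqsubseteq X$.

Let $L\sqsubseteq R$ belong to $\mathcal T$, with $L$ true at $\delta$. No conjunct of $L$ is subsumed by $X$, so $L\not\sqsubseteq X$ by assumption. Hence no conjunct of $R$ is subsumed by $X$, and $R$ holds at $\delta$. We have a model of $\mathcal T$. In it, $\delta$ satisfies every concept not subsumed by $X$, but does not satisfy $X$. So $X$ is prime.

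2. Glue the canonical models of $C$, $D$, and $G$. An atom of $\mathcal T$ holds at $\delta$ exactly when it subsumes $G$, so all inclusions hold there. As $\delta$ satisfies $C\sqcap D$, it satisfies $X$, and so does one of the three roots.

3. Glue the canonical model of $H$ alone, and add an $r$-edge from $\delta$ to the root of a disjoint canonical model of $E$. The atoms of $\mathcal T$ witnessed by this edge are conjuncts of $H$. Hence an atom of $\mathcal T$ holds at $\delta$ exactly when it subsumes $H$, and we again have a model. Since $\delta$ satisfies $\exists r.E$, it satisfies $X$. □

## 3.2. A CHARACTERIZATION

**Theorema 3.2.1.** *For every TBox $\mathcal T$, the following statements are equivalent.*

1. *$\mathcal T$ is distributive.*
2. *Every non-prime atom is equivalent to a conjunction of prime members of $\mathsf{Atoms}(\mathcal T)$.*
3. *Every concept is equivalent to a conjunction of primes.*

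*Approbatio.* Statement 2 immediately implies Statement 3. Assume Statement 3, and let $C\sqcap D\sqsubseteq E$. Write $E$ as a conjunction of primes. Each of them subsumes $C$ or $D$, and grouping them accordingly gives $C'$ and $D'$.

Now assume Statement 1, and let $X$ be a non-prime atom. We use induction on the number of atoms of $\mathcal T$ that strictly subsume $X$. If $X\equiv\top$, take the empty conjunction. Otherwise, a shortest conjunction violating primality yields $C,D\not\sqsubseteq X$ with $C\sqcap D\sqsubseteq X$. By distributivity, $X\equiv C'\sqcap D'$ for some $C',D'\not\sqsubseteq X$.

Lemma 3.1.1(2) shows that $X$ is equivalent to the conjunction of those $Y\in\mathsf{Atoms}(\mathcal T)$ that subsume $C'$ or $D'$. Every such $Y$ strictly subsumes $X$. Either it is prime, or the induction hypothesis applies to it. □

**Corollarium 3.2.2.** *Every TBox whose premises are atoms is distributive. No restriction on cycles, fillers, or conclusions is needed.*

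*Approbatio.* All atoms are prime by Lemma 3.1.1(1). □

In contrast, $\{A\sqcap B\sqsubseteq\exists r.\top\}$ is not distributive, since the atom $\exists r.\top$ violates Statement 2.

## 3.3. RANK AND DISTANCE FUNCTIONS

Let $\mathsf{Pr}(C)$ be the set of equivalence classes of primes subsuming $C$, ordered by $\sqsubseteq$. Define, with values in $\mathbb N\cup\{\infty\}$,
$$|C|:=\#\mathsf{Pr}(C),\qquad \mathsf d(C,D):=\#\bigl(\mathsf{Pr}(C)\mathbin{\triangle}\mathsf{Pr}(D)\bigr).$$

**Propositio 3.3.1.** *Let $\mathcal T$ be distributive.*

1. *If $C\sqsubseteq D$ and $\mathsf d(C,D)$ is finite, then $E\mapsto\mathsf{Pr}(C)\setminus\mathsf{Pr}(E)$ is an isomorphism from the interval $[C,D]$ onto $\mathsf{Ideals}(\mathsf{Pr}(C)\setminus\mathsf{Pr}(D))$.*
2. *$\mathsf d(C,D)$ is the length of a shortest path of neighbors from $C$ to $D$, and is infinite exactly when no such path exists.*
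3. *If $\mathcal T$ is cycle-restricted, then $\mathcal{EL}(\Sigma)/\mathcal T$ is a distributive, modular, graded, and metric lattice, with rank $|\cdot|$ and metric $\mathsf d(C,D)=|C\sqcap D|-|C\vee D|$.*

*Approbatio.* By Theorema 3.2.1, $C\sqsubseteq D$ is equivalent to $\mathsf{Pr}(C)\supseteq\mathsf{Pr}(D)$. By primality, $\mathsf{Pr}(C\sqcap D)=\mathsf{Pr}(C)\cup\mathsf{Pr}(D)$.

1. The map is therefore an order-embedding. An ideal $I$ of $\Delta:=\mathsf{Pr}(C)\setminus\mathsf{Pr}(D)$ is the image of $D\sqcap\bigsqcap(\Delta\setminus I)$.

2. Suppose that $C\sqsubseteq D$ and that $\mathsf{Pr}(C)\setminus\mathsf{Pr}(D)$ contains distinct $P,P'$, say with $P\not\sqsubseteq P'$. Then $D\sqcap P$ lies strictly between $C$ and $D$. Thus neighbors differ in exactly one prime, and no path between arbitrary $C$ and $D$ is shorter than $\mathsf d(C,D)$. If this number is finite, Statement 1 gives a path of that length through $C\sqcap D$.

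3. By Section 2.2, the quotient is a lattice and all sets $\mathsf{Pr}(C)$ are finite. The claims follow from Statement 2 and the identity $\mathsf{Pr}(C\vee D)=\mathsf{Pr}(C)\cap\mathsf{Pr}(D)$. □

For $\mathcal T=\emptyset$, this recovers Kriegel's theorem with the same rank and distance functions.

## 3.4. COMPUTATIONAL COMPLEXITY

Let $\Pi$ consist of one representative from each equivalence class of prime atoms of $\mathcal T$, ordered by $\sqsubseteq$. By Lemma 3.1.1(1), it is computable in polynomial time. Put
$$\pi(C):=\{P\in\Pi\mid C\sqsubseteq P\}.$$
This is a filter of $\Pi$. Primality gives $\pi(C\sqcap D)=\pi(C)\cup\pi(D)$, and $\pi(\bigsqcap t)=t$ for every filter $t$.

By Theorema 3.2.1, the following condition is necessary for distributivity:
$$Y\equiv\bigsqcap\pi(Y)\quad\text{for every }Y\in\mathsf{Atoms}(\mathcal T).\tag{1}$$
It can be checked in polynomial time. **We assume (1) up to and including Lemma 3.4.4.**

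A *$\mathcal T$-conjunction* is a conjunction of atoms of $\mathcal T$. Examples are the premises and the fillers occurring in $\mathcal T$. For a $\mathcal T$-conjunction $G$, Condition (1) shows that $E\sqsubseteq G$ is equivalent to $\pi(G)\subseteq\pi(E)$. Together with Lemma 3.1.1(3) and primality, this yields
$$\pi(\exists r.E)=\bigcup\{\pi(\exists r.H)\mid \exists r.H\in\mathsf{Atoms}(\mathcal T),\ \pi(H)\subseteq\pi(E)\}.\tag{2}$$
In particular, $\pi(\exists r.E)$ is a monotone function of $\pi(E)$.

A concept name $A$ not occurring in $\mathcal T$ subsumes no $\mathcal T$-conjunction. This is witnessed by the one-element model in which all symbols except $A$ are non-empty. Hence $A$ is prime by Lemma 3.1.1(1).

**Definitio 3.4.1.** Let $F$ be a $\mathcal T$-conjunction and $\mathbf N$ a set of one or two $\mathcal T$-conjunctions. A *separator* for $(F,\mathbf N)$ is an existential restriction $X$ such that

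- $F\sqsubseteq X$,
- $G\not\sqsubseteq X$ for every $G\in\mathbf N$, and
- $\pi(X)\subseteq\pi(G)$ for some $G\in\mathbf N$. △

For $Z\in\mathsf{Atoms}(\mathcal T)$ and $P\in\pi(Z)$, let $Z_P:=\bigsqcap(\pi(Z)\setminus\{P\})$.

**Lemma 3.4.2.** *$\mathcal T$ is distributive if, and only if, none of the pairs $(Z,\{P,Z_P\})$ has a separator.*

*Approbatio.* A separator $X$ for such a pair is not prime, because $P\sqcap Z_P\equiv Z\sqsubseteq X$. Nor is it equivalent to a conjunction of members of $\Pi$, since otherwise $\pi(X)\subseteq\pi(G)$ would imply $G\sqsubseteq X$. So $\mathcal T$ is not distributive.

Conversely, let $X$ be a non-prime atom that is not equivalent to such a conjunction. By (1) and the observation on concept names, $X$ is an existential restriction. Lemma 3.1.1(1) gives a premise $L\sqsubseteq X$ none of whose conjuncts is subsumed by $X$. By (F2), some $Z\in\mathsf{Atoms}(\mathcal T)$ satisfies $L\sqsubseteq Z\sqsubseteq X$. Choose a most general such $Z$.

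Since $X\not\equiv Z$, we have $\pi(X)\subsetneq\pi(Z)$. Choose $P$ minimal in $\pi(Z)\setminus\pi(X)$. As $\pi(X)$ is a filter, $P$ is minimal in $\pi(Z)$ too. Hence
$$\pi(X)\subseteq\pi(Z)\setminus\{P\}=\pi(Z_P).$$
The prime $P$ subsumes $L$ and therefore a conjunct of $L$, so $P\not\sqsubseteq X$.

Finally, suppose $Z_P\sqsubseteq X$. Then (F2) gives $Z'\in\mathsf{Atoms}(\mathcal T)$ with $Z\sqsubseteq Z_P\sqsubseteq Z'\sqsubseteq X$. The choice of $Z$ forces $Z_P\equiv Z$, contrary to $P\notin\pi(Z_P)$. Thus $X$ is a separator. □

We test for separators by a fixed-point computation. Let $S$ be a set of pairs of fillers occurring in $\mathcal T$. An *$S$-certificate* for $(F,\mathbf N)$ consists of a role name $r$, a filler $F'\in\mathsf{Succ}_{\mathcal T}(F,r)$, and a filter $t\subseteq\pi(F')$ of $\Pi$ with the following properties.

**(i)** $\pi(\exists r.\bigsqcap t)\subseteq\pi(G)$ for some $G\in\mathbf N$.

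**(ii)** For all $G\in\mathbf N$ and $G'\in\mathsf{Succ}_{\mathcal T}(G,r)$, if $t\subseteq\pi(G')$, then $(F',G')\in S$.

Let $S_0:=\emptyset$, and let $S_{i+1}$ consist of the pairs $(F,G)$ of fillers for which $(F,\{G\})$ has an $S_i$-certificate. This sequence is increasing, so it reaches its limit $S_*$ after at most quadratically many rounds.

**Lemma 3.4.3.** *$(F,\mathbf N)$ has a separator if, and only if, it has an $S_*$-certificate.*

*Approbatio. Completeness.* We use induction on the role depth of a separator $\exists r.E$. By (F2), choose $F'\in\mathsf{Succ}_{\mathcal T}(F,r)$ with $F'\sqsubseteq E$, and put $t:=\pi(E)$. Then (i) follows from (2).

Consider $G'$ as in (ii), with $t\subseteq\pi(G')$. Since $G'\not\sqsubseteq E$, some $X'\in\mathsf{Conj}(E)$ satisfies $G'\not\sqsubseteq X'$. Moreover, $F'\sqsubseteq X'$ and $\pi(X')\subseteq\pi(G')$. By (1), $X'$ is not a concept name of $\mathcal T$. It is no other concept name either, as it subsumes $F'$. So $X'$ is a separator for $(F',\{G'\})$ of smaller role depth, and $(F',G')\in S_*$ by induction.

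*Soundness.* Assume that $(F',\{G'\})$ has a separator for every $(F',G')\in S$. We turn an $S$-certificate $(r,F',t)$ for $(F,\mathbf N)$ into a separator. Induction along the sequence $S_i$ then proves the claim.

Start with $E:=\bigsqcap t$. Suppose that some $G'\in\mathsf{Succ}_{\mathcal T}(G,r)$ with $G\in\mathbf N$ satisfies $G'\sqsubseteq E$. Then $t\subseteq\pi(E)\subseteq\pi(G')$, so $(F',G')\in S$. Take a separator $X'$ for $(F',\{G'\})$ and replace $E$ by $E\sqcap X'$. After this step,
$$F'\sqsubseteq E,\qquad G'\not\sqsubseteq E,\qquad \pi(E)\subseteq\pi(G').$$
Repeat as long as possible. Each $G'$ is treated at most once, since $E$ only becomes more specific.

For the final $E$, put $X:=\exists r.E$. By (F2), $F\sqsubseteq X$ and $G\not\sqsubseteq X$ for all $G\in\mathbf N$. If no step was made, (i) is the remaining condition on a separator. Otherwise, let $G$ and $G'$ be those of the last step. Then (2) gives $\pi(X)\subseteq\pi(\exists r.G')\subseteq\pi(G)$. □

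**Lemma 3.4.4.** *The existence of an $S$-certificate is decidable in polynomial time with an oracle for $\mathsf{Dual}$.*

*Approbatio.* There are polynomially many choices of $r$ and $F'$. Fix one, and let $Q:=\pi(F')$. The filters of $Q$ are the filters of $\Pi$ contained in $Q$.

Let $\mathfrak B$ consist of the sets $\pi(G')\cap Q$ with $G\in\mathbf N$, $G'\in\mathsf{Succ}_{\mathcal T}(G,r)$, and $(F',G')\notin S$. A filter violates (ii) exactly when it lies within a member of $\mathfrak B$.

Let $\mathfrak A$ consist of all subsets of $Q$ of the form $\bigcup_{G\in\mathbf N}\pi(H_G)$, where for each $G\in\mathbf N$
$$\exists r.H_G\in\mathsf{Atoms}(\mathcal T)\quad\text{and}\quad\pi(\exists r.H_G)\not\subseteq\pi(G).$$
This family has polynomial size, as $\#\mathbf N\le2$. By (2), a filter violates (i) exactly when it contains a member of $\mathfrak A$.

Suppose a member of $\mathfrak A$ were contained in some $\pi(G')$ with $G\in\mathbf N$ and $G'\in\mathsf{Succ}_{\mathcal T}(G,r)$. Then $G'\sqsubseteq H_G$, hence $G\sqsubseteq\exists r.H_G$, contrary to the choice of $H_G$. So $(Q,\mathfrak A,\mathfrak B)$ is an instance of $\mathsf{Dual}$. Its answer is negative exactly when a suitable $t$ exists. □

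**Theorema 3.4.5.** *Deciding whether a general $\mathcal{EL}$ TBox is distributive, with the signature as part of the input, is polynomial-time Turing equivalent to $\mathsf{Dual}$. For TBoxes of size $N$ it can be done in time $N^{O(\log N/\log\log N)}$. Under ETH it cannot be done in time $N^{o(\sqrt{\log N/\log\log N})}$, even for cycle-restricted TBoxes with one role name.*

*Approbatio. Upper bound.* Reject if (1) fails. Otherwise compute $S_*$ and test the pairs in Lemma 3.4.2. By Lemmata 3.4.3 and 3.4.4, this takes polynomial time with an oracle for $\mathsf{Dual}$.

*Lower bound.* Given $(Q,\mathfrak A,\mathfrak B)$, regard the elements of $Q$ as concept names, and take two further names $A,B$. For a filter $t$, write $X_t:=\exists r.\bigsqcap t$. Let $\mathcal T$ consist of
$$q\sqsubseteq q'\ \ (q\le q'),\qquad A\sqcap B\sqsubseteq X_Q,\qquad A\sqsubseteq X_b\ \ (b\in\mathfrak B),\qquad X_a\sqsubseteq A\sqcap B\ \ (a\in\mathfrak A).$$

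For $M\subseteq\{A,B\}$ and a family $\mathfrak F$ of filters, let $\mathcal I(M,\mathfrak F)$ be the tree whose root is labeled $M$ and has, for each $t\in\mathfrak F$, an $r$-edge to a leaf labeled $t$. The trees $\mathcal I(\{A,B\},\{Q\})$, $\mathcal I(\{A\},\mathfrak B)$, and $\mathcal I(\{B\},\emptyset)$ are models of $\mathcal T$. So is $\mathcal I(\emptyset,\mathfrak F)$, if no member of $\mathfrak F$ contains a member of $\mathfrak A$.

The only non-atomic premise is $A\sqcap B$. By Lemma 3.1.1(1), an atom is non-prime exactly when it subsumes $A\sqcap B$ but neither $A$ nor $B$. In particular, $A$ and $B$ are prime. The first three models show that the non-prime atoms are, up to equivalence, the $X_t$ with $t$ contained in no member of $\mathfrak B$.

If the instance is positive, each such $t$ contains a member of $\mathfrak A$, so $X_t\equiv A\sqcap B$. Then $\mathcal T$ is distributive by Theorema 3.2.1.

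Otherwise, let the filter $t$ witness the negative answer. Then $X_t$ is not prime. Suppose that $X_t\equiv P_1\sqcap\dots\sqcap P_k$ with prime atoms $P_i$. The model $\mathcal I(\emptyset,\{t\})$ shows that $P_i\equiv X_{t_i}$ for filters $t_i\subseteq t$. The model $\mathcal I(\emptyset,\{t_1,\dots,t_k\})$ then shows that $t\subseteq t_i$ for some $i$. Hence $X_t\equiv P_i$, a contradiction. So $\mathcal T$ is not distributive.

It remains to check that $\mathcal T$ is cycle-restricted. View any concept $C$ as a tree. Give each node all names in $Q\cup\{A,B\}$ and an $r$-edge to a new leaf labeled $Q$. This is a finite acyclic model of $\mathcal T$ in which $C$ is satisfied. If $C\sqsubseteq\exists w.C$ held for a non-empty $w$, this model would have arbitrarily long paths.

The time bounds now follow from Section 2.4. □

# 4. RANK AND DISTANCE FOR THE EMPTY TBOX

From now on $\mathcal T=\emptyset$, and we identify equivalent concepts except when discussing their representation. All atoms are prime, so $\mathsf{Pr}(C)$ is the finite poset of atoms subsuming $C$. Its minimal elements are the conjuncts of the reduced form of $C$.

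For an ideal $I$ of $\mathsf{Pr}(C)$, let $C-I$ be the concept with
$$\mathsf{Pr}(C-I)=\mathsf{Pr}(C)\setminus I.$$
By Propositio 3.3.1, $I\mapsto C-I$ is an isomorphism from $\mathsf{Ideals}(\mathsf{Pr}(C))$ onto the subsumers of $C$, and $\mathsf d(C,C-I)=\#I$.

Our algorithms rest on two estimates. The cardinality of $I$ is polynomial in its width and in $\mathsf{rd}(C)$. Furthermore, $C-I$ has a representation of size polynomial in $\#I$ and $\|C\|$.

## 4.1. CARDINALITY AND WIDTH

**Lemma 4.1.1.** *Let $I$ be an ideal of $\mathsf{Pr}(C)$ with a longest chain $X_1\sqsubset\dots\sqsubset X_h$, where $h\ge2$. There are a concept $C'$ with $\mathsf{rd}(C')<\mathsf{rd}(C)$ and an ideal $I'$ of $\mathsf{Pr}(C')$ such that*
$$\{X\in I\mid X_1\sqsubseteq X\sqsubseteq X_h\}\cong\mathsf{Ideals}(I')\quad\text{and}\quad h=\#I'+1.$$

*Approbatio.* By (F3), $X_1=\exists r.C'$ and $X_h=\exists r.(C'-I')$ for suitable $r,C',I'$ with $\mathsf{rd}(C')<\mathsf{rd}(C)$. The atoms between them are the $\exists r.(C'-J)$ for ideals $J\subseteq I'$, and all of these belong to $I$. This interval has height $\#I'+1$ and contains a longest chain of $I$. □

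Call a finite poset *thin* if each element is incomparable with at most one other element.

**Lemma 4.1.2.** *If $\mathsf{rd}(C)\le k$, then a thin ideal of $\mathsf{Pr}(C)$ has at most $(k+1)(k+2)$ elements.*

*Approbatio.* If $x,y$ are incomparable in a thin poset $P$, every other element lies below both or above both. So $P$ is a linearly ordered sequence of layers, each an antichain of one or two elements. Let $e(P)$ count the two-element layers. Then $\#P=\mathsf{height}(P)+e(P)$. Moreover, $\mathsf{Ideals}(P)$ is thin and has one incomparable pair for each such layer, so $e(\mathsf{Ideals}(P))=e(P)$.

We prove the claim for a thin ideal $I$ by induction on $k$, together with $e(I)\le2k+1$. Both hold if $I$ has height at most one, which covers $k=0$.

Otherwise take $I'$ from Lemma 4.1.1. It embeds into $I$ and is therefore thin. The copy of $\mathsf{Ideals}(I')$ contains all layers of $I$ except possibly the first and the last. Hence $e(I)\le e(I')+2\le2k+1$, and
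$$\#I=\#I'+1+e(I)\le k(k+1)+2k+2=(k+1)(k+2).\qquad\square$$

**Lemma 4.1.3.** *If a finite poset $P$ is not thin, then the eightfold iterate $\mathsf{Ideals}^8(P)$ has width at least $20$.*

*Approbatio.* Let $U_a$ be the disjoint union of a point and an $a$-element chain. Then $P$ contains a three-element antichain or a copy of $U_2$.

The poset $\mathsf{Ideals}(U_a)$ is a product of chains with $2$ and $a+1$ elements. So $\mathsf{Ideals}^2(U_a)$ consists of the pairs $(p,q)$ with $0\le p\le q\le a+1$, ordered componentwise. For $a=2$, the pairs $(0,3),(1,1),(1,2),(2,2)$ form a copy of $U_3$. For $a=3$, the pairs $(0,4),(1,3),(2,2)$ form an antichain. Thus $\mathsf{Ideals}^4(P)$ has width at least three in either case.

It follows that $\mathsf{Ideals}^5(P)$ contains the power set of a three-element set. That poset has four ideals of cardinality four: three generated by a two-element set, and one generated by all singletons. Hence $\mathsf{Ideals}^6(P)$ has width at least four. The next two widths are at least $\binom42=6$ and $\binom63=20$. □

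**Propositio 4.1.4.** *Every ideal $I$ of $\mathsf{Pr}(C)$ satisfies*
$$\#I\le2^{26}\,(\mathsf{rd}(C)+1)^2\,\mathsf{width}(I)^2.$$

*Approbatio.* Assume $I\neq\emptyset$, and put $k:=\mathsf{rd}(C)$ and $I_0:=I$. As long as $I_i$ is not thin, obtain $I_{i+1}$ from Lemma 4.1.1, or put $I_{i+1}:=\emptyset$ if $I_i$ is an antichain. As role depths decrease, we reach a thin ideal $I_\ell$.

Let $w_i:=\mathsf{width}(I_i)$. For $i<\ell$, the poset $\mathsf{Ideals}(I_{i+1})$ embeds into $I_i$, and $\#I_i\le w_i(\#I_{i+1}+1)$. Since $w_i\ge2$, we get $\#I_i+2\le w_i(\#I_{i+1}+2)$. By Lemma 4.1.2,
$$\#I\le w_0\cdots w_{\ell-1}\,\bigl((k+1)(k+2)+2\bigr)\le4(k+1)^2\,w_0\cdots w_{\ell-1}.$$

The widths are non-increasing. By Lemma 4.1.3, $w_i\ge20$ whenever $i+8<\ell$. So at most eight of the factors $w_i$ are smaller than nine, and their product is at most $8^8=2^{24}$. If $w_{i+1}\ge9$, then $w_i\ge\binom{w_{i+1}}3\ge w_{i+1}^2$. The product of the other factors is therefore at most $w_0^{1+1/2+1/4+\cdots}=w_0^2$. □

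## 4.2. THE SIZE OF NEARBY SUBSUMERS

View a concept $v$ as the root of a tree whose *$r$-children* are the fillers of its conjuncts $\exists r.u$, and continue recursively. We call the concepts in this tree its *nodes*.

For $Y\in\mathsf{Pr}(v)$, let ${\downarrow}Y$ be the ideal of $\mathsf{Pr}(v)$ generated by $Y$, and put ${\Downarrow}Y:={\downarrow}Y\setminus\{Y\}$. Distinct $Y,Y'\in\mathsf{Pr}(v)$ are *twins* if ${\Downarrow}Y={\Downarrow}Y'$.

**Lemma 4.2.1.** *At most $\|v\|$ elements of $\mathsf{Pr}(v)$ have a twin.*

*Approbatio.* We show that such an element $Y$ is either a conjunct of $v$ or of the form $\exists r.(u-{\downarrow}Z)$, where $u$ is an $r$-child of $v$ and $Z$ has a twin in $\mathsf{Pr}(u)$. By induction, there are then at most as many such $Y$ as there are occurrences of atoms in $v$.

Let $Y'$ be a twin of $Y$. If $Y$ is minimal, it is a conjunct of $v$. Otherwise some conjunct $\exists r.u$ lies in ${\Downarrow}Y={\Downarrow}Y'$. Hence $Y=\exists r.(u-J)$ and $Y'=\exists r.(u-J')$ for distinct non-empty ideals $J,J'$ of $\mathsf{Pr}(u)$.

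An ideal $K$ is properly contained in $J$ exactly when $\exists r.(u-K)\in{\Downarrow}Y$. So $J$ and $J'$ have the same proper subideals, and in particular neither contains the other. If $J$ had two maximal elements, it would be the union of two proper subideals and thus be contained in $J'$. Therefore $J={\downarrow}Z$, and likewise $J'={\downarrow}Z'$. Their greatest proper subideals ${\Downarrow}Z$ and ${\Downarrow}Z'$ coincide, so $Z$ and $Z'$ are twins. □

**Propositio 4.2.2.** *Let $C\sqsubseteq E$ with $E$ reduced, and put $s:=\|C\|$ and $n:=\mathsf d(C,E)$. Then $E$ has at most $s\,(1+(n+s^2)^2)$ pairwise non-equivalent nodes.*

*Approbatio.* We assign a set $W_v\subseteq\mathsf{Pr}(v)$ to each node occurrence $v$ in the tree of $C$. At the root, let $W_C:=\mathsf{Pr}(C)\setminus\mathsf{Pr}(E)$. For an $r$-child $u$ of $v$, let
$$W_u:=\{Y\in\mathsf{Pr}(u)\mid\exists r.(u-{\Downarrow}Y)\in W_v\}.$$
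The map $Y\mapsto\exists r.(u-{\Downarrow}Y)$ is injective on the elements without a twin. Lemma 4.2.1 gives $\#W_u\le\#W_v+s$. Consequently, all these sets have at most $n+s^2$ elements.

At the root, call only the ideal $W_C$ *admissible*. At an $r$-child $u$ of $v$, call an ideal $J\subseteq W_u$ of $\mathsf{Pr}(u)$ admissible if it is empty or has the form $K\cup\{Y\}$, where $K$ is an ideal with $\exists r.(u-K)\in W_v$. There are at most $1+\#W_v\cdot\#W_u$ admissible ideals at $u$. It thus suffices to show that every node of $E$ is equivalent to $v-I$ for some node $v$ of $C$ and some $I$ admissible at $v$.

This is true for the root of $E$. Suppose that it holds for a node $F\equiv v-I$, and let $\exists r.F'\in\mathsf{Conj}(F)$. By (F3), $F'\equiv u-J$ for an $r$-child $u$ of $v$ and an ideal $J$. As $F$ is reduced, $\exists r.F'$ is minimal in $\mathsf{Pr}(v)\setminus I$. Therefore
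$$\exists r.(u-K)\in I\subseteq W_v\quad\text{for every ideal }K\subsetneq J.$$
Taking $K={\Downarrow}Y$ for each $Y\in J$ shows that $J\subseteq W_u$. If $J$ is non-empty, taking $K=J\setminus\{Y\}$ for a maximal $Y\in J$ shows that $J$ is admissible. □

## 4.3. UPPER COMPLEXITY BOUNDS

Input concepts are given as terms, but our algorithms store concepts as directed acyclic graphs. Subsumption between all nodes of such graphs is computable in polynomial time by dynamic programming on (F3). We can thus delete redundant conjuncts, merge equivalent nodes, and discard unreachable nodes in polynomial time.

Number the remaining nodes by increasing role depth. Break ties by comparing their sorted lists of conjuncts, with fillers replaced by the numbers already assigned. We call the resulting string the *code* of the concept. Since reduced forms are unique, each equivalence class has exactly one code, and codes can be recognized in polynomial time.

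A subsumer $E$ of $C$ uses only symbols of $C$. By Propositio 4.2.2, its code has length polynomial in the size of $C$ and in $\mathsf d(C,E)$.

**Theorema 4.3.1.** *For the empty TBox, $\min(\mathsf d(C,D),n)$ is computable in time polynomial in the sizes of $C,D$ and the value of $n$. In particular, $\mathsf d(C,D)$ and $|C|$ are computable in time polynomial in the input size and their value, and comparing either of them with a unary number is in $\mathbf P$.*

*Approbatio.* For reduced $E$ and $X\in\mathsf{Conj}(E)$, the description of upper neighbors in (Kriegel, 2019, Propositio 3.1.2.1) reads
$$E-\{X\}\equiv\bigsqcap(\mathsf{Conj}(E)\setminus\{X\})\sqcap X^\uparrow,$$
where $A^\uparrow:=\top$ and $(\exists r.F)^\uparrow:=\bigsqcap\{\exists r.(F-\{Y\})\mid Y\in\mathsf{Conj}(F)\}$. On a graph, this recursion needs only one new node for each pair of a node $F$ and a conjunct $Y$ of $F$. So the code of $E-\{X\}$ is computable from that of $E$ in polynomial time.

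Start with the code of $E:=C$. While some $X\in\mathsf{Conj}(E)$ satisfies $D\not\sqsubseteq X$, replace $E$ by $E-\{X\}$. Each step removes exactly one element of $\mathsf{Pr}(C)\setminus\mathsf{Pr}(D)$ from $\mathsf{Pr}(E)$. The loop ends when $D\sqsubseteq E$, that is, when all these elements have been removed.

After $i$ steps we have $\mathsf d(C,E)=i$, so the current code has length polynomial in the input size and $i$. Run the loop again with $C$ and $D$ exchanged, and add the numbers of steps, stopping early if the total reaches $n$. Finally, $|C|=\mathsf d(C,\top)$. □

**Propositio 4.3.2.** *There is a function $g\in\#\mathbf P$, with arguments $C$, $D$, and a binary number $n$, such that*
$$\min(g(C,D,n),\,n+1)=\min(\mathsf d(C,D),\,n+1).$$

*Approbatio.* Order $\Delta:=\mathsf{Pr}(C)\mathbin\triangle\mathsf{Pr}(D)$ by $\sqsubseteq$. Choose an ideal $\Delta_0$ of $\Delta$ with $\min(\#\Delta,n+1)$ elements. We show that all its members have short codes. This is clear for concept names.

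Consider an existential restriction $X\in\Delta_0$, say with $X\in\mathsf{Pr}(C)\setminus\mathsf{Pr}(D)$. Write $X=\exists r.(u-I)$, where $u$ is an $r$-child of $C$. For each ideal $J\subseteq I$, the atom $\exists r.(u-J)$ subsumes $C$ and is subsumed by $X$. So it does not subsume $D$, and it belongs to $\Delta_0$. Hence
$$2^{\mathsf{width}(I)}\le\#\mathsf{Ideals}(I)\le n+1.$$
Propositio 4.1.4 gives $\#I\le2^{26}\|C\|^2\log_2^2(n+1)$. By Propositio 4.2.2, the code of $X$ has length at most $p(N)$, where $p$ is a fixed polynomial and $N$ is the length of the input $(C,D,n)$.

Let $g$ count the codes of length at most $p(N)$ that represent an atom subsuming exactly one of $C$ and $D$. These codes can be recognized in polynomial time, so $g\in\#\mathbf P$. Since codes are unique, $\#\Delta_0\le g(C,D,n)\le\#\Delta$. □

## 4.4. LOWER COMPLEXITY BOUNDS

**Lemma 4.4.1.** *From a CNF formula $\varphi$ one can compute in polynomial time a concept $C$ and a number $\kappa\in\mathbb N$ with $|C|=\#\varphi+\kappa$. This is possible*

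1. *with role depth one and a single role name, given an unbounded supply of concept names, and*
2. *over any fixed signature containing a role name and at least one further symbol.*

*Approbatio.* Write $\iota(H)$ for the number of independent sets of a graph $H$. We may assume that $\varphi$ has a variable.

*A difference of two counts.* Take the literals as vertices, and join complementary literals. Let $c_1,\dots,c_m$ list the clauses of $\varphi$ and all sets $\{x,\neg x\}$. The models of $\varphi$ correspond to the independent sets of literals that meet every $c_j$.

For each $j$, add a *layer* of four mutually adjacent vertices $(j,\alpha,\beta)$ with $\alpha,\beta\in\{0,1\}$. Join $(j,\alpha,1)$ to all literals in $c_j$. Join $(j,\alpha,\beta)$ to $(j+1,\alpha',\beta')$ whenever $\alpha'\ne\alpha\oplus\beta$. Delete the vertices $(1,1,\beta)$. For $\varepsilon\in\{0,1\}$, obtain $G_\varepsilon$ by also deleting the vertices $(m,\alpha,\beta)$ with $\alpha\oplus\beta\ne\varepsilon$.

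The independent sets that miss a layer are equally numerous in $G_0$ and $G_1$. A bijection is given by flipping $\alpha$ in all layers after the last missed one.

An independent set meeting every layer is determined by an independent set $U$ of literals and by bits $\beta_j$, where $\beta_j=1$ is allowed only if $U\cap c_j=\emptyset$. It belongs to $G_\varepsilon$ for $\varepsilon=\beta_1\oplus\dots\oplus\beta_m$. If $U$ misses some $c_j$, both parities occur equally often. Otherwise all bits are zero. Hence
$$\#\varphi=\iota(G_0)-\iota(G_1).$$

*Making all signs equal.* Let $G_0$ have vertex set $V_0$ and edges $e_1,\dots,e_q$. Obtain $H_j$ from the graph $(V_0,\{e_1,\dots,e_{j-1}\})$ by deleting both ends of $e_j$ and their neighbors in that graph. Exactly $\iota(H_j)$ subsets of $V_0$ contain $e_j$ but no earlier edge. With $H_0:=G_1$, we get
$$\#\varphi=2^{\#V_0}-\sum_{j=0}^q\iota(H_j).$$

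*A family of sets.* Rename the vertices so that the sets $V(H_j)$ are disjoint subsets of $\{0,\dots,M-1\}$, with $M\ge1$ polynomially bounded. Let $\mathfrak S$ consist of $\emptyset$ and all sets $V(H_j)\setminus e$, where $e$ is an edge of $H_j$. Let $\mathfrak K$ be the family of all subsets of members of $\mathfrak S$.

The graph $H_j$ contributes the complements in $V(H_j)$ of its non-independent sets, and different contributions share at most the empty set. Put $\eta_j:=1$ if $H_j$ has an edge, and $\eta_j:=0$ otherwise. Then
$$\#\mathfrak K=1+\sum_{j=0}^q\bigl(2^{\#V(H_j)}-\iota(H_j)-\eta_j\bigr)=\#\varphi+\kappa_0,$$
where $\kappa_0$ is computable in polynomial time. It is non-negative because $\#V(H_0)=\#V_0$.

*Statement 1.* Put
$$C:=\bigsqcap_{S\in\mathfrak S}\exists r.\bigsqcap_{i\in S}A_i.$$
By (F3), the atoms subsuming $C$ correspond to the members of $\mathfrak K$. So $|C|=\#\mathfrak K$.

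*Statement 2.* Let $r$ be a role name, and let $B$ be a concept name or $\exists s.\top$ for a role name $s\ne r$. Put $Y_i:=\exists r^i.B$ for $0\le i<M$. Then $\mathsf{Pr}(Y_i)$ consists of $Y_i$ and the atoms $\exists r^\ell.\top$ with $1\le\ell\le i$. Define
$$C:=\exists r.(Y_0\sqcap\dots\sqcap Y_{M-1})\ \sqcap\ \bigsqcap_{S\in\mathfrak S}\exists r.\Bigl(\exists r^M.\top\sqcap\bigsqcap_{i\in S}Y_i\Bigr).$$
The rank of $C$ counts the concepts that subsume one of its $r$-children. Each of these is equivalent to exactly one concept
$$\exists r^\ell.\top\sqcap\bigsqcap_{i\in K}Y_i\quad\text{with }0\le\ell\le M\text{ and }K\subseteq\{0,\dots,\min(\ell,M-1)\}.$$
All $2^{M+1}-2$ such concepts with $\ell<M$ subsume the first child. One with $\ell=M$ subsumes a child exactly when $K\in\mathfrak K$. Thus $|C|=\#\mathfrak K+2^{M+1}-2$. □

**Theorema 4.4.2.** *Consider the empty TBox, and let $n$ be given in binary. If $\Sigma$ contains a role name and at least one further symbol, then the following hold under polynomial-time many-one reductions.*

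1. *Each of the problems $|C|\le n$, $|C|\ge n$, $\mathsf d(C,D)\le n$, and $\mathsf d(C,D)\ge n$ is $\mathbf{PP}$-complete.*
2. *The problems $|C|=n$ and $\mathsf d(C,D)=n$ are $\mathbf{C_=P}$-complete.*

*With an unbounded supply of concept names, hardness already holds for role depth one. If $\Sigma$ has no role name, or consists of a single role name, all these problems are in $\mathbf P$.*

*Approbatio.* By Propositio 4.3.2, comparing $\mathsf d(C,D)$ with $n$ has the same outcome as comparing $g(C,D,n)$ with $n$. This gives membership. For hardness, map $(\varphi,n)$ to $(C,n+\kappa)$ as in Lemma 4.4.1. Both arguments cover rank and distance, since $|C|=\mathsf d(C,\top)$.

Without role names, $\mathsf{Pr}(C)=\mathsf{Conj}(C)$. If $\Sigma$ consists only of the role name $r$, then $C\equiv\exists r^{\mathsf{rd}(C)}.\top$, and the distance is the absolute difference of the role depths. □

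# 5. CONCLUSION

We have characterized the general TBoxes whose subsumption semilattice is distributive, and hence the cycle-restricted TBoxes for which all of Kriegel's theorem holds. Recognizing them is polynomial-time Turing equivalent to dualization in distributive lattices.

For the empty TBox, the rank and distance problems are in $\mathbf P$ for unary numbers. For binary numbers they are complete for $\mathbf{PP}$ or $\mathbf{C_=P}$, except over the trivial signatures of Theorema 4.4.2. In particular, small distances can be computed efficiently even between concepts of non-elementary rank.

Two questions remain. We have not characterized the TBoxes whose quotient is modular or graded without being distributive. Nor have we determined the complexity of the distance function for arbitrary distributive TBoxes. The estimates of Section 4 use that $\exists r.E\sqsubseteq\exists r.F$ implies $E\sqsubseteq F$, which can fail in the presence of a TBox.
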